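# What Prior Knowledge Is Worth in High Dimensional Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study supervised classification of two spherical Gaussian classes at constant Bayes error, when the mean direction is known to lie in an arbitrary subset of the unit sphere in $\mathbb R^d$. We determine all limiting minimax learning curves that such knowledge can produce when the sample size is proportional to $d$, together with the Haar measure that each curve permits. There are exactly two constraints. The number of additional samples that the knowledge is worth never decreases as the training set grows, and the area between the learning curve and the curve without prior knowledge is bounded by the exponent of the Haar measure. Star-shaped sets obey exactly one more constraint. These results give the smallest minimax error among sets of a given measure. We also find, for every sequence of sets, the best error attainable from $o(d)$ samples.

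## I. Introduction

Classifiers for images, spectra or gene expression profiles are often trained on few labeled examples relative to the number of features. The designer can then pay for more labels or assume more about the signal. To compare the two options one needs an exchange rate between labels and assumptions.

Rohban, Ishwar, Orten, Karl and Saligrama [1] showed that one of the two is indispensable. Consider Gaussian classes with means $\pm h$ and fixed Bayes error, where $h$ ranges over the unit sphere. With $n=o(d)$ samples, the minimax error tends to $1/2$. They also proposed measuring an assumption $h\in\mathcal H$ by the Haar measure of $\mathcal H$. Their Corollary 2 extends the impossibility to sets whose measure has a positive limit, for classifiers whose worst-case error on the whole sphere tends to $1/2$.

We ask what a set of given Haar measure *can* achieve. How many labels can it replace, and how can that number vary with the number of labels already in hand? There are three results.

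1. **All learning curves.** We characterize the possible pairs of limiting learning curve and measure exponent, both for arbitrary sets and for star-shaped sets.
2. **The best set of a given measure.** We find the smallest limiting error among sets of measure $e^{-dR}$. Spherical caps attain it when $n=o(d)$. They are strictly suboptimal when $n$ is proportional to $d$ and $R>0$.
3. **The structure needed when $n=o(d)$.** A covering number determines the best error exactly.

## II. Related Results from Estimation and Coding Theory

Sharp classification limits are known for particular families. Examples are the uniform prior on the sphere [2] and rare and weak features [3]. For general families, covering numbers bound the sample complexity of learning [4]. Local entropy gives the minimax squared error over convex and star-shaped sets up to constant factors [5], [6]. Recent work compares estimation error, integrated over noise levels, with Gaussian width [7], [8]. At constant Bayes error, a constant factor in squared error can separate a useful classifier from a coin toss, so such comparisons do not determine a learning curve.

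The closest work concerns the minimum mean square error (MMSE) of channel codes. The I-MMSE identity [9] relates the area under an MMSE curve to mutual information, and the single-crossing property [10], [11] restricts the shape of the curve. Bustin and Shamai [12] combined them to show that Gaussian superposition codes maximize the rate under MMSE constraints; see also [13], [14]. The two constraints in Theorem 1 come from these two properties, and the layered construction in Lemma 4 is a superposition code of that kind.

Those results concern average squared error under one input distribution. Here the criterion is the worst-case error over a set, the classifier may be nonlinear, and the resource is Haar measure. The link is a dimension-free comparison between minimax classification and minimax estimation that holds for every set (Lemmas 1 and 2). One direction uses the known fact that a little Gaussian side information makes posterior covariances small [15]. The other uses reverse hypercontractivity [16], in the spirit of [17]. We know of no earlier counterpart, for either loss, of the characterization and sharp volume bound for star-shaped sets.

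## III. Problem Formulation

**Model:** Fix $\beta>0$. A labeled sample is $(X,Y)$, where $Y$ is uniform on $\{-1,+1\}$ and
$$X=Yh+\beta Z,\qquad Z\sim\mathcal N(0,I_d),$$
with $Z$ independent of $Y$. The vector $h$ lies in a known nonempty measurable set $\mathcal H\subseteq\mathcal S^{d-1}$. This is the family $\Theta_{\rm subset}$ of [1]. Its Bayes error is $Q(1/\beta)$, where $Q$ is the standard normal tail function. We write $\operatorname{vol}$ for the Haar probability measure on the sphere. Logarithms are natural.

**Error probabilities:** A classifier $\hat y$, possibly randomized, sees $n$ independent labeled samples and an independent test point $X_0$. The minimax error is
$$P_e(n,\mathcal H):=\inf_{\hat y}\ \sup_{h\in\mathcal H}\ \Pr\nolimits_h\big(\hat y(X_0)\ne Y_0\big).$$
We express errors through the function
$$\Psi(D):=Q\big(\sqrt{1-D}/\beta\big),\qquad 0\le D\le1 .$$
Thus $D$ is the fraction of the squared class separation that is lost by not knowing $h$. The function $\Psi$ is continuous and convex, and increases strictly from the Bayes error to $1/2$.

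**Learning curves:** A *curve* is a nonincreasing right-continuous function $D:(0,\infty)\to[0,1]$. For $R\in[0,\infty]$, a sequence $\mathcal H_d\subseteq\mathcal S^{d-1}$ *attains* $(D,R)$ if
$$P_e(\lfloor\beta^2sd\rfloor,\mathcal H_d)\to\Psi(D(s))$$
at every continuity point $s$ of $D$, and
$$-\tfrac1d\log\operatorname{vol}(\mathcal H_d)\to R .$$
By Helly's selection theorem, every sequence attains some pair along a subsequence.

**The worth of prior knowledge:** The whole sphere has the curve $1/(1+s)$, as follows from Theorem 1 with $R=0$ (compare [2]). Define $g$ and $A$ by
$$D(s)=\frac1{1+s+g(s)},\qquad A(D):=\frac12\int_0^\infty\Big(\frac1{1+s}-D(s)\Big)\,ds,$$
with $g=\infty$ where $D=0$. To a learner holding $\beta^2sd$ samples, knowing that $h\in\mathcal H_d$ is worth $\beta^2g(s)d$ more.

**Star-shaped sets:** A set $\mathcal H$ is *star-shaped* if it contains a point $u$ such that, for each $h\in\mathcal H\setminus\{-u\}$, the shortest arc from $u$ to $h$ lies in $\mathcal H$. Caps and geodesically convex sets are examples.

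## IV. Main Results

**Theorem 1.** *Let $D$ be a curve and $R\in[0,\infty]$. Some sequence of sets attains $(D,R)$ if and only if*

*(a) $g$ is nonnegative and nondecreasing, and*

*(b) $A(D)\le R$.*

**Theorem 2.** *Some sequence of star-shaped sets attains $(D,R)$ if and only if (a) and (b) hold and*

*(c) $sD(s)$ is nondecreasing.*

In both theorems the conditions are also necessary for limits along subsequences.

**Corollary 1.** *Let $n/(\beta^2d)\to s\in[0,\infty)$, and let $v_d\in(0,1]$ satisfy $-\frac1d\log v_d\to R<\infty$. Then*
$$\inf_{\operatorname{vol}(\mathcal H)\ge v_d}P_e(n,\mathcal H)\ \longrightarrow\ Q\left(\frac1\beta\sqrt{1-\frac{e^{-2R}}{1+s}}\right).\tag{1}$$
*If $s>0$, every sequence with $\operatorname{vol}(\mathcal H_d)\ge v_d$ that achieves this limit has the same curve, given by $g=0$ on $(0,s)$ and $g=(e^{2R}-1)(1+s)$ on $[s,\infty)$.*

*If the infimum is restricted to star-shaped sets, its limit is $\Psi(D_\star)$, where $D_\star$ is the unique root in $(0,1/(1+s)]$ of*
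$$(1-sD_\star)\log\frac{1-sD_\star}{D_\star}=2R.\tag{2}$$

For the last result, let $N(\mathcal H,\rho)$ be the least number of caps $\{h:\langle h,u\rangle\ge\rho\}$, with $\|u\|=1$, that cover $\mathcal H$.

**Theorem 3.** *For any sequence $\mathcal H_d$, let*
$$\rho^*:=\sup\{\rho\in[0,1):\ \log N(\mathcal H_d,\rho)=o(d)\}.$$
*Then*
$$\inf_{(n_d):\ n_d=o(d)}\ \limsup_{d\to\infty}P_e(n_d,\mathcal H_d)=Q(\rho^*/\beta).$$

All proofs are in Section VI.

## V. Discussion

Condition (a) says that prior knowledge does not lose value as data accumulate. In particular, a learning curve has no plateau above the Bayes error. Condition (b) is a budget on the total improvement over all sample sizes. Within these limits anything can happen, including jumps at any prescribed countable set of positive values of $s$. For star-shaped sets, (c) rules out jumps.

Taking $s=R=0$ in (1) shows that no set of measure $e^{-o(d)}$ allows a limiting error below $1/2$ from $o(d)$ samples. This extends Corollary 2 of [1] to all subexponentially small measures and removes its hypothesis on the classifier. It is sharp, since for each $R>0$ a cap of exponent $R$ beats a coin toss with no data.

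The full curve of a cap follows from Theorem 1. The cap $\{h:h_1\ge\rho\}$ has exponent $R=-\frac12\log(1-\rho^2)$, and the rule $\operatorname{sign}(x_1)$ shows that $D\le e^{-2R}$. Conditions (a) and (b) then force $g\equiv e^{2R}-1$. The best set of the same measure is therefore worth $1+s$ times as many samples as the cap.

For example, take $\beta=1$, $n=4d$ and measure $2^{-d}$.

| Prior knowledge | $D(4)$ | Additional samples it is worth |
|---|---|---|
| None | $1/5$ | $0$ |
| Cap | $1/8$ | $3d$ |
| Best star-shaped set | $1/12$ | $7d$ |
| Best set | $1/20$ | $15d$ |

Optimality at one sample size has a cost. By Corollary 1, a set that is best at $4d$ samples is asymptotically worth nothing at $3.99d$.

Theorem 3 identifies the structure that the regime of [1] requires. A limiting error below $1/2$ is possible exactly when $e^{o(d)}$ caps with some fixed $\rho>0$ cover $\mathcal H_d$. Two examples show the extremes.

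- The exponential and polynomial sparsity classes in [1], with a fixed decay parameter, have $\rho^*=1$. A bounded number of coordinates carries any fixed fraction of their energy below one, so polynomially many caps suffice.
- The hypercube $\{\pm d^{-1/2}\}^d$ has measure zero but $\rho^*=0$. By Hoeffding's inequality, a cap contains at most a fraction $e^{-d\rho^2/2}$ of it.

## VI. Proofs

We use an auxiliary estimation problem. For an unknown $x$ and $t>0$, let $V_t=x+Z/\sqrt t$. For a bounded set $K\subset\mathbb R^d$, put
$$M(t,K):=\inf_{\hat x}\sup_{x\in K}\mathbb E\|\hat x(V_t)-x\|^2 .$$
The statistic $\frac1n\sum_iY_iX_i$ is sufficient for $h$, so the training set and $V_{n/\beta^2}$ can each be simulated from the other. Similarly, independent observations $V_{t_1},V_{t_2}$ can be simulated from $V_t$ whenever $t\ge t_1+t_2$.

Let $H$ have a boundedly supported prior $\pi$. Write $I_\pi(t)=I(H;V_t)$, $\Gamma_t=\operatorname{Cov}(H\mid V_t)$ and $m_\pi(t)=\mathbb E\operatorname{tr}\Gamma_t$. We use four standard facts.

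- **(F1) Minimax theorem [18].** $M(t,K)=\sup_\pi m_\pi(t)$, where the supremum is over priors on $K$.
- **(F2) Derivative identities [9], [19].** $I_\pi'(t)=m_\pi(t)/2$ and $m_\pi'(t)=-\mathbb E\operatorname{tr}\Gamma_t^2$.
- **(F3) Reverse hypercontractivity [16].** Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\lambda I_d$, where $0\le\lambda<1$. For measurable sets $B,B'$,
$$\Pr(Z\in B,\ Z'\in B')\ge\big[\Pr(Z\in B)\Pr(Z'\in B')\big]^{1/(1-\lambda)}.$$
- **(F4) Random coding [20, Ch. 9].** Draw $\lceil e^{dc}\rceil$ independent $\mathcal N(0,aI_d/d)$ words. Observe a uniformly chosen word in independent $\mathcal N(0,bI_d/d)$ noise. If $c<\frac12\log(1+a/b)$, nearest-neighbor decoding finds its index with probability tending to one, averaged over the words.

### A. Proof of Theorem 1

We first show that classification and estimation have the same limiting curve. We then derive (a) and (b) for estimation, and construct sets for which (b) is an equality. Below, $c_\beta$ denotes a constant depending only on $\beta$.

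**Lemma 1.** *For all $d,n,\mathcal H$ and $\tau>0$,*
$$P_e(n,\mathcal H)\ge\Psi\big(M(n/\beta^2+\tau,\mathcal H)\big)-c_\beta/\sqrt\tau .$$

*Proof.* Fix a prior $\pi$ on $\mathcal H$. Since $0\le m_\pi\le1$, (F2) gives a $t\in(n/\beta^2,n/\beta^2+\tau)$ with $\mathbb E\operatorname{tr}\Gamma_t^2\le1/\tau$. Replacing the training set by $V_t$ can only help the classifier.

Condition on $V_t$, and let $\bar h$ be the posterior mean. The law of $X_0$ given $Y_0=1$ is the posterior mixture $p$ of the laws $\mathcal N(H,\beta^2I)$. Put $q=\mathcal N(\bar h,\beta^2I)$. Gaussian integration gives
$$1+\chi^2(p\|q)=\mathbb E\big[e^{\xi/\beta^2}\mid V_t\big],\qquad \xi=\langle H-\bar h,H'-\bar h\rangle,$$
where $H,H'$ are independent posterior draws. Conditionally, $\xi$ has mean zero and second moment $\operatorname{tr}\Gamma_t^2$, and $|\xi|\le4$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ therefore yields
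$$\mathrm{TV}(p,q)\le\tfrac12\sqrt{\chi^2(p\|q)}\le c_\beta\sqrt{\operatorname{tr}\Gamma_t^2}.$$
By reflection, the same bound holds for the class $Y_0=-1$.

The optimal error between $\mathcal N(\bar h,\beta^2I)$ and $\mathcal N(-\bar h,\beta^2I)$ is $\Psi(1-\|\bar h\|^2)$. Also $\mathbb E(1-\|\bar h\|^2)=m_\pi(t)$. By Jensen's inequality, every classifier has average error at least
$$\Psi(m_\pi(t))-c_\beta/\sqrt\tau\ \ge\ \Psi\big(m_\pi(n/\beta^2+\tau)\big)-c_\beta/\sqrt\tau .$$
Take the supremum over $\pi$ and use (F1). ∎

For the reverse inequality, Jensen's inequality points the wrong way. We must convert a bound on expected loss into one that holds with high probability, without losing a constant factor in the loss or the sample size.

**Lemma 2.** *For $\epsilon\in(0,1)$ there is a $t_\epsilon$, independent of $d$ and $\mathcal H$, such that $t\ge t_\epsilon$ and $n\ge\beta^2(1+2\epsilon)t$ imply*
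$$P_e(n,\mathcal H)\le\Psi(M(t,\mathcal H))+c_\beta\sqrt\epsilon .$$

*Proof.* Write $M=M(t,\mathcal H)$. If $M+2\epsilon\ge1$, a coin toss suffices. Otherwise put $\rho=\sqrt{1-M-2\epsilon}$, and take an estimator $\hat h$ with risk at most $M+\epsilon$. Let $u=\hat h/\|\hat h\|$, defined as any unit vector when $\hat h=0$.

By Markov's inequality, for each $h\in\mathcal H$ we have $\|\hat h-h\|^2\le1-\rho^2$ with probability at least $\epsilon$. Moreover,
$$\|\hat h-h\|^2\le1-\rho^2\ \Longrightarrow\ 2\langle\hat h,h\rangle\ge\|\hat h\|^2+\rho^2\ \Longrightarrow\ \langle u,h\rangle\ge\rho.\tag{3}$$
Call $u$ *good* if $\langle u,h\rangle\ge\rho$.

From the data, simulate independent observations $V'$ and $V''$ with precisions $(1+\epsilon)t$ and $\epsilon t$. Add independent noises to $V'$ to produce $L$ copies of $V_t$, conditionally independent given $V'$. Applying the estimator to them gives unit vectors $u_1,\dots,u_L$.

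The standardized noises in $V'$ and in any one copy have correlation $\lambda=(1+\epsilon)^{-1/2}$. Put $\delta=\epsilon^{2/(1-\lambda)}$, and let $B$ be the event that $\Pr(u_1\text{ is good}\mid V')<\delta$. If $\Pr(B)\ge\epsilon$, then (F3) gives $\Pr(B,\ u_1\text{ is good})\ge\delta$, contrary to the definition of $B$. Hence $\Pr(B)<\epsilon$. With $L=\lceil\delta^{-1}\log(1/\epsilon)\rceil$, the list contains a good vector with probability at least $1-2\epsilon$.

Choose the vector $\hat u$ in the list that maximizes $\langle u_l,V''\rangle$, and put $t_\epsilon=L/\epsilon^4$. By Chebyshev's inequality, with probability at least $1-\epsilon$ we have $|\langle u_l,V''-h\rangle|\le\epsilon$ for every $l$. The rule $\operatorname{sign}\langle\hat u,X_0\rangle$ thus has error at most $Q((\rho-2\epsilon)/\beta)+3\epsilon$. The lemma follows because $Q$ is Lipschitz and $\sqrt{1-M}-\rho\le\sqrt{2\epsilon}$. ∎

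For fixed $0<s'<s<s''$, the two lemmas give
$$\Psi(M(s''d,\mathcal H_d))-o(1)\le P_e(\lfloor\beta^2sd\rfloor,\mathcal H_d)\le\Psi(M(s'd,\mathcal H_d))+o(1).$$
Consequently, $\mathcal H_d$ has learning curve $D$ if and only if
$$M(sd,\mathcal H_d)\to D(s)\quad\text{at every continuity point of }D.\tag{4}$$

**Necessity.** By (F2) and the Cauchy–Schwarz inequality, $m_\pi'\le-m_\pi^2/d$. Also $m_\pi\le1$. So $1/m_\pi(t)-t/d$ is nondecreasing and at least one, which is the single-crossing property. Taking the infimum over $\pi$, we find that
$$s\mapsto\frac1{M(sd,\mathcal H)}-s\quad\text{is nondecreasing and at least }1.\tag{5}$$
Together with (4), this proves (a). Condition (b) follows from the next lemma by letting $d\to\infty$ and then $S\to\infty$.

**Lemma 3.** *If $\operatorname{vol}(\mathcal H)=v>0$, then for every $S>0$,*
$$\frac12\int_0^S\Big(\frac1{1+s}-M(sd,\mathcal H)\Big)ds\le\frac{\log(1/v)+S}{d}.$$

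*Proof.* Let $t=Sd$, and write $\mathcal L_\nu$ for the law of $V_t$ under a prior $\nu$. Let $\pi$ and $\sigma$ be uniform on $\mathcal H$ and on the sphere, and let $G\sim\gamma:=\mathcal N(0,I_d/d)$. For any two of these priors $\nu,\nu'$ we have the identity
$$I_\nu(t)=\int\mathrm{KL}(\mathcal L_{\delta_h}\|\mathcal L_{\nu'})\,d\nu(h)-\mathrm{KL}(\mathcal L_\nu\|\mathcal L_{\nu'}).$$

First take $(\nu,\nu')=(\pi,\sigma)$. By rotation invariance the integrand equals $I_\sigma(t)$. By data processing the last term is at most $\log(1/v)$. Hence $I_\pi(t)\ge I_\sigma(t)-\log(1/v)$.

Next take $(\nu,\nu')=(\sigma,\gamma)$. The integrand equals $\frac d2\log(1+S)$. Coupling $G$ with $G/\|G\|$ and using convexity of relative entropy gives
$$\mathrm{KL}(\mathcal L_\sigma\|\mathcal L_\gamma)\le\tfrac t2\,\mathbb E(\|G\|-1)^2\le\tfrac t2\,\mathbb E(\|G\|^2-1)^2=S .$$
Thus $I_\pi(t)\ge\frac d2\log(1+S)-S-\log(1/v)$. On the other hand, (F1) and (F2) give $I_\pi(t)\le\frac d2\int_0^SM(sd,\mathcal H)\,ds$. ∎

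**Sufficiency.** We begin with step functions.

**Lemma 4.** *Let $0=s_0<s_1<\dots<s_k<s_{k+1}=\infty$ and $0=g_0<g_1<\dots<g_k<\infty$. If $g=g_j$ on $[s_j,s_{j+1})$ for each $j$, then $(D,A(D))$ is attained by Borel sets.*

*Proof.* Put $p_j=1/(1+g_j)$, so that $D(s)=p_j/(1+sp_j)$ on $[s_j,s_{j+1})$. Direct integration gives
$$A(D)=-\sum_{j=1}^kC_j-\frac12\log p_k,\qquad C_j:=\frac12\log\frac{1+s_jp_{j-1}}{1+s_jp_j}>0.\tag{6}$$

*Step 1: a layered signal.* Fix $\epsilon>0$ smaller than every $C_j$. For $j=1,\dots,k$, draw a codebook of $N_j=\lceil e^{d(C_j-\epsilon)}\rceil$ independent $\mathcal N(0,(p_{j-1}-p_j)I_d/d)$ words. Let $U_j$ be a uniformly chosen word of codebook $j$, and set
$$G=U_1+\dots+U_k+W,\qquad W\sim\mathcal N(0,p_kI_d/d),$$
with all choices independent. Averaged over the codebooks, the summands are independent Gaussian vectors and $G\sim\mathcal N(0,I_d/d)$.

Given $V=G+Z/\sqrt{s_jd}$, decode layers $1,\dots,j$ in order, subtracting each decoded word. Once the earlier layers are correctly removed, layer $i\le j$ is observed in independent Gaussian noise of covariance $(p_i+1/s_j)I_d/d$. Since $s_j\ge s_i$,
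$$\frac12\log\frac{p_{i-1}+1/s_j}{p_i+1/s_j}\ge C_i .$$
By (F4), all $j$ indices are correct with probability tending to one. The same argument without $Z$ gives a decoder that recovers all $k$ indices from $G$ itself.

Let $\hat U$ be the sum of the $j$ decoded words, and define
$$f_j(V)=\hat U+\frac{s_jp_j}{1+s_jp_j}(V-\hat U).$$
When decoding is correct, $f_j(V)-G$ coincides with a vector whose unconditional law is $\mathcal N(0,D(s_j)I_d/d)$.

Hence there is a sequence $\eta=\eta_d\to0$ such that the following hold together with probability at least $1-\eta^2$:

1. $\|f_j(G+Z/\sqrt{s_jd})-G\|^2\le D(s_j)+\eta$ for all $j$;
2. $\big|\|G\|-1\big|\le\eta$;
3. $\|W\|^2\ge(1-\eta)p_k$, and all $k$ indices are correctly decoded from $G$.

Fix codebooks for which this probability bound holds.

*Step 2: a large set of good signals.* Let $\mathcal G$ be the Borel set of points $x$ such that $|\|x\|-1|\le\eta$ and item 1, with $x$ in place of $G$, holds with probability at least $1-\eta$ over $Z$. By Markov's inequality, the probability that $G\in\mathcal G$ and item 3 holds is at least $1-\eta-\eta^2$. This exceeds $1/2$ for large $d$.

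Where $\|w\|^2\ge(1-\eta)p_k$, the density of $W$ is at most $(d/(2\pi ep_k))^{d/2}e^{\eta d/2}$. The decoding regions of different index tuples are disjoint. Summing over the tuples gives
$$\frac12\le\frac{\operatorname{Leb}(\mathcal G)}{N_1\cdots N_k}\Big(\frac d{2\pi ep_k}\Big)^{d/2}e^{\eta d/2}.$$
The ball of radius $1+\eta$ has Lebesgue measure $(2\pi e/d)^{d/2}e^{o(d)}$. By (6), $\mathcal G$ occupies at least a fraction $e^{-d(A(D)+k\epsilon)-o(d)}$ of that ball. Polar coordinates then give a radius $r$, with $|r-1|\le\eta$, for which
$$\mathcal H_d:=\{h\in\mathcal S^{d-1}:rh\in\mathcal G\}$$
has Haar measure at least this fraction.

*Step 3: identifying the curve.* For $h\in\mathcal H_d$ and $t=r^2s_jd$, we have $rV_t=rh+Z/\sqrt{s_jd}$. Projecting $f_j(rV_t)/r$ onto the unit ball shows that
$$M(r^2s_jd,\mathcal H_d)\le D(s_j)+o(1),\qquad j=1,\dots,k.$$
These bounds persist if $\epsilon\to0$ sufficiently slowly with $d$. By (5), they imply $\limsup_dM(sd,\mathcal H_d)\le D(s)$ for all $s\notin\{s_1,\dots,s_k\}$.

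Any subsequential limit $(\tilde D,\tilde R)$ therefore has $\tilde D\le D$ and $\tilde R\le A(D)$. By the necessity of (b),
$$A(D)\le A(\tilde D)\le\tilde R\le A(D)<\infty .$$
So $\tilde R=A(D)$, and $\tilde D=D$ almost everywhere, hence everywhere by right-continuity. ∎

Now let $D$ be any curve satisfying (a). Set $g(0)=0$ and
$$g^{(l)}(s)=\min\big\{l,\ g\big(\min\{l,\lfloor ls\rfloor/l\}\big)\big\}.$$
Lemma 4 applies to the corresponding curves $D^{(l)}$. They satisfy $D^{(l)}\ge D$ and converge to $D$ at its continuity points. Hence $A(D^{(l)})\le A(D)$, and Fatou's lemma gives $A(D^{(l)})\to A(D)$.

For bounded monotone functions, convergence at continuity points is equivalent to convergence in the metric space $L^1(e^{-s}ds)$. A diagonal choice $l=l(d)$ therefore gives Borel sets $\mathcal H_d$ attaining $(D,A(D))$.

Finally, suppose $R>A(D)$. Keep only a countable dense subset of $\mathcal H_d$, together with a subset of measure $e^{-dR}$. The error of each classifier is continuous in $h$, so the minimax errors are unchanged. The new sets attain $(D,R)$. ∎

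### B. Proof of Theorem 2

We project the sphere along the center of the star, so that arcs become segments. The next lemma shows that this does not change the curve.

**Lemma 5.** *Let $K,K_1,\dots,K_N$ lie in the centered ball of radius $2$. If every point of $K$ is within distance $\delta$ of a point of $\bigcup_iK_i$, then*
$$M(t+\tau,K)\le\max_iM(t,K_i)+8\Big(\delta+\delta\sqrt t+\sqrt{(\log N)/\tau}\Big).$$

*Proof.* For each $K_i$, apply to $V_t$ an estimator $\hat x_i$ that takes values in the ball and is arbitrarily close to minimax. Let $x\in K$ be within $\delta$ of $x'\in K_i$. Replacing $x'$ by $x$ changes the loss by at most $8\delta$. It changes the law of $V_t$ by at most $\delta\sqrt t/2$ in total variation. Since losses are at most $16$, the risk of $\hat x_i$ increases by at most $8\delta+8\delta\sqrt t$.

Let $\hat x$ be the candidate nearest to an independent observation $V_\tau=x+Z/\sqrt\tau$. Then
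$$\|\hat x-x\|^2\le\|\hat x_i-x\|^2+2\langle\hat x-\hat x_i,Z\rangle/\sqrt\tau .$$
The last term has expectation at most $4\sqrt{2(\log N)/\tau}$, by the usual bound on a Gaussian maximum. ∎

We use the lemma with $t=O(d)$, $\tau=\sqrt d$, $\delta=1/d$ and $N\le2d+1$. Its error term is then $o(1)$.

Fix a unit vector $u$, let $\Pi$ be the projection onto $u^\perp$, and put $K=\Pi\mathcal H$. Then $K$ is the union of the slices
$$K_i=\Pi\{h\in\mathcal H:|\langle h,u\rangle-i/d|\le1/d\},\qquad |i|\le d,$$
where empty slices are omitted. Each translate $K_i+(i/d)u$ lies within $1/d$ of $\mathcal H$, and $\mathcal H$ lies within $1/d$ of the union of these translates. Since $M$ is translation invariant, Lemma 5 gives
$$M(t+\tau,\mathcal H)\le M(t,K)+o(1)$$
and
$$M(t+2\tau,K)\le\max_iM(t+\tau,K_i)+o(1)\le M(t,\mathcal H)+o(1).$$
So (4) holds for $\mathcal H_d$ if and only if it holds for $\Pi\mathcal H_d$.

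**Necessity.** If $\mathcal H$ is star-shaped about $u$, then $\theta K\subseteq K$ for $0<\theta\le1$. Rescaling the observation gives
$$M(t,\theta K)=\theta^2M(\theta^2t,K).\tag{7}$$
The left side is at most $M(t,K)$, so $tM(t,K)$ is nondecreasing. Passing to the limit proves (c).

**Sufficiency.** Assume (a)–(c), and take Borel sets $\mathcal H_d$ attaining $(D,A(D))$. Choose $u$ so that the hemisphere $\langle h,u\rangle\ge0$ contains at least half the measure of $\mathcal H_d$. With $K=\Pi\mathcal H_d$, define
$$K^\star=\bigcup_{0\le\theta\le1}\theta K,\qquad \mathcal H_d^\star=\big\{x+\sqrt{1-\|x\|^2}\,u:\ x\in K^\star\big\}.$$
The set $\mathcal H_d^\star$ is measurable, being a continuous image of a Borel set. It is star-shaped about $u$, its projection is $K^\star$, and its measure is at least $\operatorname{vol}(\mathcal H_d)/2$.

Apply Lemma 5 to the sets $(i/d)K$, $0\le i\le d$, and use (7):
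$$M(sd+\tau,K^\star)\le\sup_{0<\theta\le1}\theta^2M(\theta^2sd,K)+o(1).$$
Since $D$ is nonincreasing and $sD(s)$ is nondecreasing, $D$ is continuous. The monotone functions $s\mapsto M(sd,K)$ therefore converge to $D$ uniformly on compact subsets of $(0,\infty)$. Small values of $\theta$ contribute at most $\theta^2$. Thus the right side tends to
$$\sup_{0<\theta\le1}\theta^2D(\theta^2s)=D(s),$$
where the equality is condition (c).

The matching lower bound follows from $K^\star\supseteq K$. So $\mathcal H_d^\star$ has curve $D$. Its exponent is $A(D)$, by the lower bound on its measure and the necessity of (b).

To obtain a larger exponent, keep the arcs from $u$ to a countable dense subset of $\mathcal H_d^\star$. Keep also those arcs of $\mathcal H_d^\star$ whose initial directions lie in a cap of the unit sphere of $u^\perp$. Adjusting this cap gives any smaller measure, and the minimax errors are unchanged. ∎

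### C. Proof of Corollary 1

Let $(D,\tilde R)$ be a subsequential limit with $\tilde R\le R$. Fix $s>0$. Then $D(s)>0$, because $A(D)$ is finite. Condition (a) gives
$$D(x)\le\frac1{1+x}\quad(x<s),\qquad D(x)\le\frac1{1/D(s)+x-s}\quad(x\ge s).\tag{8}$$
Integrating and using (b), we obtain
$$2R\ge2A(D)\ge\log\frac1{(1+s)D(s)}.\tag{9}$$
Thus $D(s)\ge e^{-2R}/(1+s)$, and equality forces equality throughout (8). The curve with equality satisfies (a) and has $A(D)=R$, so Theorem 1 shows that it is attained.

For star-shaped sets, put $\psi=sD(s)$. Condition (c) adds the bound $D(x)\le\psi/x$ for $x\le s$. This improves (8) on $[x_1,s]$, where $x_1=\psi/(1-\psi)\le s$. It adds to the right side of (9) the amount
$$\int_{x_1}^s\Big(\frac1{1+x}-\frac\psi x\Big)dx=\log\big((1+s)(1-\psi)\big)-\psi\log\frac{1-\psi}{D(s)}.$$
Therefore
$$2R\ge(1-sD(s))\log\frac{1-sD(s)}{D(s)} .$$
As a function of $D(s)\in(0,1/(1+s)]$, the right side decreases strictly from $\infty$ to $0$. Hence $D(s)\ge D_\star$. The curve with $D(s)=D_\star$ that follows the three upper bounds on $(0,x_1]$, $[x_1,s]$ and $[s,\infty)$ satisfies (a)–(c). Theorem 2 shows that it is attained.

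Both optimal values are continuous in $(s,R)\in[0,\infty)^2$, and $P_e$ is monotone in $n$. For the lower bounds in the corollary, apply the preceding inequalities at continuity points $s'>s$ and let $s'\downarrow s$. The upper bounds have three cases.

- If $s,R>0$, use the extremal sets for $s'<s$ and $R'<R$, and let $(s',R')\to(s,R)$.
- If $R=0$, use the whole sphere.
- If $s=0<R$, use a cap $\{h_1\ge\rho\}$ with $\rho<\sqrt{1-e^{-2R}}$. It has measure $(1-\rho^2)^{d/2}e^{o(d)}$ and minimax error at most $Q(\rho/\beta)$.

Finally, suppose a sequence achieves (1) with $s>0$. By monotonicity and right-continuity, each subsequential curve has $D(s)\le e^{-2R}/(1+s)$. The equality case of (9) identifies this curve as the one stated. ∎

### D. Proof of Theorem 3

*Upper bound.* If $\rho^*=0$, toss a coin. Otherwise fix $0<\rho<\rho^*$ and cover $\mathcal H_d$ by $N=e^{o(d)}$ caps with parameter $\rho$. Choose $n=o(d)$ with $n/(1+\log N)\to\infty$, and put $t=n/\beta^2$.

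A Gaussian tail bound shows that the maximum of $|\langle u,V_t-h\rangle|$ over the cap centers $u$ tends to zero in probability, uniformly in $h$. The center $\hat u$ maximizing $\langle u,V_t\rangle$ therefore satisfies $\langle\hat u,h\rangle\ge\rho-o_P(1)$. The rule $\operatorname{sign}\langle\hat u,X_0\rangle$ has worst-case error at most $Q(\rho/\beta)+o(1)$. Let $\rho\uparrow\rho^*$.

*Lower bound.* Suppose some $n=o(d)$ gives $\limsup P_e(n,\mathcal H_d)<Q(\rho^*/\beta)$. No classifier beats the Bayes error, so $\rho^*<1$. The strict inequality then also holds with some $\rho\in(\rho^*,1)$ in place of $\rho^*$.

Put $t=n/\beta^2+\sqrt d=o(d)$. By Lemma 1, there is an $\epsilon>0$ such that $M(t,\mathcal H_d)<1-\rho^2-\epsilon$ for all large $d$. Markov's inequality and (3) give a unit vector $u(V_t)$ with
$$\Pr\nolimits_h\big(\langle u,h\rangle\ge\rho\big)\ge\epsilon\qquad\text{for every }h\in\mathcal H_d .$$

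Now apply $u$ to pure noise, whose law we denote by $\Pr_0$. Since $\mathrm{KL}(\Pr_h\|\Pr_0)=t/2$, data processing gives, for every event $B$,
$$\Pr\nolimits_h(B)\log\frac1{\Pr_0(B)}\le\frac t2+\log2 .$$
Hence, for every $h\in\mathcal H_d$,
$$\Pr\nolimits_0\big(\langle u,h\rangle\ge\rho\big)\ge p:=e^{-(t/2+\log2)/\epsilon}=e^{-o(d)} .$$

Fix $0<\delta<\rho-\rho^*$, and take a $\delta$-net inside $\mathcal H_d$ with at most $(3/\delta)^d$ points. Draw $L=1+\lceil p^{-1}d\log(3/\delta)\rceil$ independent copies of $u$ under $\Pr_0$. The probability that their caps with parameter $\rho$ miss some net point is at most $(3/\delta)^de^{-pL}<1$. Therefore
$$N(\mathcal H_d,\rho-\delta)\le L=e^{o(d)}.$$
Since $\rho-\delta>\rho^*$, this contradicts the definition of $\rho^*$. ∎

## VII. Concluding Remarks

The Haar measure of a parameter set bounds the total improvement that the set can provide over all sample sizes. Theorems 1 and 2 describe every way in which that improvement can be distributed. The extremal sets come from random codes, and we make no claim that their classifiers are computationally efficient. For geodesically convex sets, our results place the best value of $D(s)$ between $D_\star$ and the cap value $1/(e^{2R}+s)$. Its exact value remains open.
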